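# Homotopy Types Classify the Phases of Crop-Markov Data Distributions in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two data distributions are in the same phase when a local noise process takes one to the other and local denoisers can retrace it step by step. We determine all phases, in every dimension $d\ge2$, of stationary finite-alphabet distributions that are *crop-Markov*: their conditional mutual information decays exponentially whenever the observed context is empty or contractible. These phases correspond one-to-one to the homotopy types of connected spaces whose homotopy groups are finite and vanish in degrees $d$ and above. On a window of size $L$, distributions of the same type are connected with error $\varepsilon$ by a reversible circuit of bounded depth and range $O(\ln(L/\varepsilon))$. Distributions of different types cannot be connected even with a small constant error and a range equal to a small fraction of $L$. No algebraic structure is assumed; it is recovered from approximate conditional independence. Within this class, the phase transition of a diffusion model can be avoided by changing the noise exactly when $d-1$ quantized conditional mutual informations vanish.

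## I. Introduction

A diffusion model generates data by undoing a noise process [2]. If every denoising step needs only a small neighborhood, the model can be assembled from local networks. Hu, Liu, Zhang and Gao [1] used this observation, together with ideas from open quantum systems [3], to define phases of data distributions. They showed that local denoisers exist as long as the conditional mutual information (CMI) decays exponentially, and they found numerically that this decay fails at an intermediate noise level for image data.

That work raises two questions. The first is to classify the phases. The second is to decide when a transition is forced by the data. Ref. [1] shows that a transition can be an artifact of the chosen noise, so inspecting one diffusion path does not settle this.

Several pieces of the answer are known. Classical loop ensembles have a topological entropy [6] and form a nontrivial phase [4]. Certain Abelian gauge ensembles on a three-dimensional torus have been distinguished from each other [7]. Clustering states whose CMI decays in all the relevant geometries can be prepared locally [9], and states in the trivial phase can be learned [8]. Yang, Shi and Lee [5] proposed entropic axioms for topological mixed states and derived invariants from them. These works do not give a complete list of phases or a complete invariant.

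We give both, in every dimension, for stationary finite-alphabet distributions that satisfy an approximate version of such axioms. We call them *crop-Markov*. The hypothesis excludes critical distributions and mixtures with long-range correlations. We prove that each crop-Markov distribution is, up to locally reversible noise, a uniformly random map from the lattice into a space $T$ with finite homotopy groups. The homotopy type of $T$ below degree $d$ is a complete invariant, and every such type occurs.

For images the invariant is a finite group. For volumes and videos it consists of two finite groups, an action and a cohomology class. In general it is a whole Postnikov tower.

The main idea is that conditional sampling fills horns. If the data are known around all faces of a simplex but one, they can be continued across the simplex by a local rule. This is a probabilistic form of the Kan condition of homotopy theory. Most of the proof turns that approximate condition into an exact finite structure.

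## II. Local Diffusion and Phases

Fix $d\ge2$. A *field* is a stationary law $P$ of pixels $X=(X_z)_{z\in\mathbb Z^d}$ with values in a finite alphabet. For $\Omega\subset\mathbb R^d$, let $X_\Omega$ be the pixels in $\Omega$, and let $P_\Omega$ be their law.

During a diffusion, each site may hold finitely many discrete or real registers. A *gate* is a noisy channel that reads, rewrites, creates or deletes registers in a finite set of sites, its support. A *circuit* is a finite sequence of gates $\mathcal N_1,\dots,\mathcal N_m$, arranged in layers with disjoint supports. Its *range* is the sum over layers of the largest diameter of a support.

**Definition 1.** For laws $P,Q$ of finitely many registers, write $P\rightleftharpoons_{R,\varepsilon}Q$ if there are a circuit of range at most $R$ and denoisers $\mathcal B_i$, each with the same support as $\mathcal N_i$, such that these two laws of the trajectory $(X^0,\dots,X^m)$ are within total variation distance $\varepsilon$:

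- forward: $X^0\sim P$ and $X^i\sim\mathcal N_i(\cdot\,|X^{i-1})$;
- backward: $X^m\sim Q$ and $X^{i-1}\sim\mathcal B_i(\cdot\,|X^i)$.

Two fields are *in the same phase* if, for all $L\ge2$ and $0<\varepsilon<1/2$, there are bounded $\Omega,\Omega'\supseteq[-L,L]^d$ with $P_\Omega\rightleftharpoons_{R,\varepsilon}Q_{\Omega'}$ and $R\le\operatorname{polylog}(L/\varepsilon)$.

The relation $\rightleftharpoons$ is symmetric, and ranges and errors add under concatenation. It is a gate-by-gate form of the definition in Ref. [1], in the spirit of Refs. [4, 8]. All our statements refer to this form.

The Markov criterion of Ref. [1] implies it. Suppose that $\mathcal N_i$ acts on $A_i$, that its support also includes a buffer $B_i$, and that $C_i$ is the rest of the system. Let $Q$ be the final law and let $\mathcal B_i$ be the local Bayes channels. The chain rule gives

$$
D_{\rm KL}(\text{forward}\,\|\,\text{backward})=\sum_i I\big(X^{i-1}_{A_i}:X^i_{C_i}\,\big|\,X^i_{A_iB_i}\big)\le\sum_i I_i,\tag{1}
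$$

where $I_i=I(X^{i-1}_{A_i}:X^{i-1}_{C_i}\,|\,X^{i-1}_{B_i})$.

## III. Theoretical Results

We introduce the class of distributions, describe its model examples, and state the classification. Complete proofs are in the Supplementary Materials (SM).

### A. Crop-Markov fields

In the definition of the Markov length, the context $B$ surrounds the region $A$. After an image is cropped, the context may lie on only one side of $A$. We require decay of the CMI in this situation, provided that the context has no holes. A *shape* is a compact domain in $\mathbb R^d$ with $C^1$ boundary.

**Definition 2.** A field is *crop-Markov* if the following holds. Let $B'$ be a contractible shape, let $B\subset B'$ be empty or a contractible shape, and let $A=B'\setminus B$. For every $\delta>0$ there are $\gamma,\xi>0$ such that

$$
I(X_{rA}:X_C\,|\,X_{rB})\le\gamma\,|C|\,e^{-r/\xi}\tag{2}
$$

for all integers $r\ge1$ and all finite $C\subset\mathbb Z^d$ at distance at least $\delta r$ from $rA$.

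The constants may depend on the shapes. Product fields are crop-Markov, as are finite-range Gibbs fields at sufficiently high temperature, by strong spatial mixing.

### B. The field of a homotopy type

A *finite $(d-1)$-type* is the homotopy type of a connected CW complex $T$ whose groups $\pi_k(T)$ are finite and vanish for $k\ge d$. We represent $T$ by its minimal Kan complex, which has finitely many simplices in each dimension.

Give $\mathbb R^d$ the Freudenthal triangulation, whose simplices are the coordinatewise increasing chains of corners of a unit cube. On a box, choose a simplicial map $\varphi$ to $T$ uniformly at random. Let $X_z$ be its restriction to $z+[0,1]^d$. These laws are consistent as the box grows (SM S1), so they define a field $P_T$.

For $d=2$, the type is a finite group $G$, and $P_T$ is a uniformly random flat $G$-connection.

For $d=3$, the type is an isomorphism class of triples $(G,A,\beta)$, where $G$ is a finite group, $A$ is a finite $G$-module and $\beta\in H^3(G;A)$ [16]. The field has a flat $G$-connection $g$ on edges and labels $a\in A$ on triangles, subject to $\mathrm d_ga=\beta(g)$ on each tetrahedron.

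### C. Classification of phases

**Theorem 1.** Let $d\ge2$.

(a) Every $P_T$ is crop-Markov.

(b) Every crop-Markov field $P$ is in the same phase as $P_T$ for exactly one finite $(d-1)$-type $T=T(P)$.

(c) If $P,Q$ are crop-Markov and $T(P)=T(Q)$, they are in the same phase. The circuits have range $O(\ln(L/\varepsilon))$, and their number of layers depends only on $d$.

(d) If $P,Q$ are crop-Markov and $T(P)\ne T(Q)$, there are $\varepsilon_0,\ell>0$ such that $P_\Omega\rightleftharpoons_{R,\varepsilon_0}Q_{\Omega'}$ fails whenever $\Omega,\Omega'\supseteq[-L,L]^d$ and $1\le R\le L/\ell$.

The constants may depend on the fields. The gates may depend on position, and we do not bound their computational cost.

The proof has four steps. First, Eq. (2) factorizes $P$ into weights on simplices, with normalization constants that stay bounded at large scales. Second, random sampling replaces the weights on one simplex by a finite table in which every horn can be filled. Third, a reversible circuit moves the entire field into this table, whose minimal model is $T$. Finally, a self-correction argument extracts a homotopy equivalence from any approximately reversible circuit.

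## IV. Guidance for the Choice of Diffusion Paths

The orders of the homotopy groups can be read from the clean data. For $1\le k\le d-1$, take a $(k+1)$-simplex of the triangulation. Its boundary is a $k$-sphere, made of one facet and the union of the other facets, which meet along an equator. Thicken these two hemispheres and the equator to regions $E^+,E^-,E^0$, as specified in SM S4. Define

$$
\gamma_k(r)=I(X_{rE^+}:X_{rE^-}\,|\,X_{rE^0}).\tag{3}
$$

The equator is not contractible, so Eq. (2) does not force this CMI to vanish.

**Corollary 2.** If $P$ is crop-Markov, there is $c>0$ such that, along powers of two $r$,

$$
\gamma_k(r)=\ln|\pi_k(T(P))|+O(e^{-cr}).
$$

Hence $P$ is in the phase of white noise if and only if $\gamma_1,\dots,\gamma_{d-1}$ all tend to zero. Otherwise one of their limits is at least $\ln2$.

If the limits vanish, Theorem 1(c) supplies a noise process whose denoisers are all local. If they do not, no choice of local noise removes the transition.

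**Corollary 3.** Let $P$ be crop-Markov with $T(P)$ not contractible. There are $\varepsilon_0,\ell>0$ with the following property. Suppose that a circuit takes $P_\Omega$, with $\Omega\supseteq[-L,L]^d$ and $L\ge\ell$, to within $\varepsilon_0/2$ of a product law. If its range, buffers included, is at most $L/\ell$, then $\sum_iI_i\ge\varepsilon_0^2/2$.

Thus, for a circuit with polynomially many gates, some step has at least inverse-polynomial CMI across its buffer. The obstruction comes from having to retrace the noise, as the next statement shows.

**Corollary 4.** Every crop-Markov field can be sampled on $[-L,L]^d$, with error $\varepsilon$, by a circuit with no input, boundedly many layers and range $O(\ln(L/\varepsilon))$.

For $d\ge3$, the limits in Corollary 2 do not determine the phase. For example, take $d=3$ and $G=A=\mathbb Z_2$, with either $\mathrm da=0$ or $\mathrm da=g\cup g\cup g$. Both fields have limits $\gamma_1=\gamma_2=\ln2$. Their classes $\beta$ differ, so they are in different phases.

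## V. Relation to Phases of Mixed States

The two cases of Definition 2 correspond to the axioms M0 and M1 of Ref. [5], which descend from the entanglement bootstrap [17]. Our version covers more geometries than those local axioms, but it tolerates exponentially small violations. Ref. [5] leaves open whether its Levin–Wen entropy is quantized. Corollary 2 proves quantization of this kind for classical crop-Markov fields, with the regions of Eq. (3).

The closest classification theorems concern two-dimensional pure quantum states with exact entropic axioms [10, 11]. They also coarse-grain to a model state. For mixed states in higher dimensions, categorical classifications have been proposed and examples constructed [12, 13]. To our knowledge, their completeness has not been proved.

The fields $P_T$ use the configurations of finite homotopy gauge theories [14, 15], and the counting formula in Lemma S1 comes from that subject. What is new here is that these fields exhaust the crop-Markov phases and are pairwise inequivalent. Matúš [19] showed that exact independence relations among six variables can force a group structure, which is a precursor of the case $d=2$. Our proof also borrows Kikuchi's cluster factorization [18], sampling from graph limits [20], bits-back coding [21], Kan's subdivision construction [22] and random self-correction [26].

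## VI. Discussions

For crop-Markov data, finding a noise path without a transition is the same problem as finding a homotopy equivalence. The invariant also extends to any field in the same phase as a crop-Markov field, because the encodings used in SM S3 compose.

Some important distributions lie outside the class. Mixtures of classes and critical fields violate Eq. (2) with empty context. We make no claim that natural images are crop-Markov, or that $\gamma_k$ can be estimated efficiently from samples. Requiring convolutional gates may also refine the classification, since translations can act on $T$. It remains open whether the sampling argument has a quantum analogue.

---

# Supplementary Materials

## S1. Topological and Geometric Tools

### A. Simplicial conventions and counting

For a simplex $\sigma$, let $\bar\sigma$ be the complex of its faces and $\partial\sigma$ that of its proper faces. If $\tau$ is a facet of $\sigma$, then $\Lambda=\bar\sigma\setminus\{\sigma,\tau\}$ is a *horn*. Adding $\tau$ and $\sigma$ to a complex that contains $\Lambda$ but not $\tau$ is an *elementary expansion*. We write $K\nearrow K'$ for a sequence of these. A complex is *collapsible* if it expands from a vertex.

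Cones are collapsible, and barycentric subdivision $\mathrm{sd}$ preserves $\nearrow$. The staircase triangulation of $\bar\sigma\times[0,1]$ expands from its sides together with either end. In particular, triangulated boxes and their barycentric subdivisions are collapsible.

We use three published results. A Kan complex is a simplicial set in which every horn has a filler.

- **(T1)** [23] Every Kan complex is homotopy equivalent to a minimal one, unique up to isomorphism. A connected minimal complex $T$ has one vertex. All fillers of a horn have the same missing face. The $k$-simplices with a given boundary represent each homotopy class of fillings once, so their number is $0$ or $o_k:=|\pi_k(T)|$.
- **(T2)** [24] Every Kan complex $S$ has a trivial fibration $q:S\to T$ onto a minimal Kan complex. That is, any lift of the boundary of a simplex of $T$ extends to a lift of the simplex. Such a map is a homotopy equivalence.
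- **(T3)** [25] A semisimplicial set, which has face maps only, can be given degeneracies making it a Kan complex if all its horns have fillers.

**Lemma S1.** Let $T$ be a finite $(d-1)$-type and let $A_0\subset A$ be finite simplicial sets.

(a) The number $e(f)$ of extensions of $f:A_0\to T$ to $A$ depends only on the homotopy class of $f$.

(b) If $A_0\subset A$ is a homotopy equivalence, $e(f)$ is positive and independent of $f$.

(c) For $f:A\to T$ there is a random $f'$, homotopic to $f$ relative to $A_0$, with this property. If $D\subset A$ is contractible and $D\cap A_0$ is empty or contractible, then $f'|_D$ is uniform among the extensions of $f|_{D\cap A_0}$.

*Proof.* The homotopy cardinality of a space $F$ is

$$
\chi(F)=\sum_{x\in\pi_0F}\ \prod_{j\ge1}|\pi_j(F,x)|^{(-1)^j}.
$$

Let $F(f)$ be the space of extensions of $f$, and put $u_k=\prod_{j\ge1}o_{k+j}^{(-1)^j}$. We claim that $\chi(F(f))=e(f)\prod_\sigma u_{\dim\sigma}$, where $\sigma$ runs over the nondegenerate simplices outside $A_0$.

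Choose such a $\sigma$ of least dimension $k$. Then $F(f)$ fibers over the space of extensions to $A_0\cup\sigma$. By (T1), the components of that space correspond to the simplicial extensions, and each has homotopy cardinality $u_k$. The long exact sequence and induction prove the claim. The homotopy type of $F(f)$ depends only on the class of $f$, and $F(f)$ is contractible in case (b). This proves (a) and (b).

For (c), choose uniformly a homotopy $A\times\Delta^1\to T$ that starts at $f$ and is constant on $A_0$. Let $f'$ be its end. The inclusion of $(A\times0)\cup((A_0\cup D)\times\Delta^1)$ is a homotopy equivalence. By (b), the restriction to $D\times\Delta^1$ is therefore uniform among such homotopies on $D$.

The number of these with a prescribed end is a number of extensions from $(D\times\partial\Delta^1)\cup((D\cap A_0)\times\Delta^1)$. This subcomplex has contractible components, so all maps from it to $T$ are homotopic. Now apply (a). ∎

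By (a), a uniform map on a box restricts to a uniform *null-homotopic* map on any subcomplex. In particular, $P_T$ is well defined.

### B. Shapes and handles

**Lemma S2.** Let $U$ be a shape. For all small $\theta$, the union $D$ of the cubes $z+[0,\theta]^d$ with $z\in U\cap\theta\mathbb Z^d$ is homotopy equivalent to $U$.

*Proof.* Write $U=\{g\ge0\}$, where $g$ is $C^1$, equals $-1$ far away, and has $0$ as a regular value. Cover $\partial U$ by finitely many open sets $O_j$, in each of which $g$ has positive derivative along some signed coordinate vector $e_j$. Choose smooth $\zeta_j\ge0$, compactly supported in $O_j$, whose sum is positive on $\{|g|\le a\}$ for some $a>0$.

For small $\theta$ we have $\{g\ge a\}\subset D\subset\{g\ge-a\}$. Moreover, if $x\in D$ is within $O(\theta)$ of the support of $\zeta_j$, then $x+[0,\theta]e_j\subset D$. Hence the forward flow of $\sum_j\zeta_je_j$ preserves $D$. It increases $g$ at a rate bounded below on $\{|g|\le a\}$. Flowing until $g\ge a$ deformation retracts both $D$ and $U$ onto $\{g\ge a\}$. ∎

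Let $\mathcal F$ be a family of nondegenerate simplices in $\mathbb R^d$, closed under faces, made of finitely many simplices and finitely many $\mathbb Z^d$-orbits. A finite complex $K\subset\mathcal F$ is *geometric* if any two of its simplices are disjoint or meet in a common face. Give each $k$-simplex a width $w_\tau\in[t^{k+1},4t^{k+1}]$. Define the thickening and the *handles* by

$$
U(K)=\Big\{x:\sum_{\tau\in K}\big(2-\operatorname{dist}(x,\tau)/w_\tau\big)_+^2\ge1\Big\},\qquad H(\sigma)=U(\bar\sigma)\setminus U(\partial\sigma).
$$

**Lemma S3.** If $t$ is small enough, every geometric $K\subset\mathcal F$ satisfies:

(a) $U(K)$ is a shape, and it is the disjoint union of the $H(\sigma)$, $\sigma\in K$.

(b) If neither of $\sigma,\sigma'\in K$ contains the other, their handles are at distance at least $t^{d+1}$.

(c) If $K$ is a closed simplex or a horn, $U(K)$ is contractible.

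*Proof.* Let $\tau,\tau'\in K$ be incomparable, and let $x$ be within $3w_\tau$ of $\tau$ and within $3w_{\tau'}$ of $\tau'$. For small $t$, the face $\nu=\tau\cap\tau'$ is nonempty. The distance to the intersection of two polytopes is at most a constant times the larger distance to them, and the constant is uniform over $\mathcal F$. Therefore

$$
\operatorname{dist}(x,\nu)\le Ct^{\dim\nu+2}<w_\nu/2.\tag{S1}
$$

So every $x$ has one of two properties. Either it is within $w_\nu/2$ of some $\nu\in K$, and lies in the interior of $U(\bar\nu)$. Or the simplices that contribute to the sum near $x$ form a chain, and are faces of a single $\sigma$. It follows that $U(K)=\bigcup_{\sigma\in K}U(\bar\sigma)$, and that $U(K)$ coincides with some $U(\bar\sigma)$ near each boundary point.

Moving $x\notin\sigma$ toward its nearest point in $\sigma$ decreases its distance to every face of $\sigma$ at a positive rate. Thus $1$ is a regular value of the defining sum, and $U(\bar\sigma)$ deformation retracts onto $\sigma$.

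A point of $H(\sigma)$ is within $2w_\sigma$ of $\sigma$. If (b) failed, Eq. (S1) would put such a point in $U(\partial\sigma)$. This proves (b) and completes (a).

For a horn, $U(K)$ is the union of the thickened facets. All their intersections are thickened nonempty faces, hence contractible shapes. The union is then contractible, by induction on the number of facets. ∎

### C. Proof of Theorem 1(a)

Let $D_0,D_1,D_2$ be the unions of the unit cubes belonging to the pixels of $rB$, $rB'$ and $rB\cup C$. For large $r$ we have $D_1\cap D_2=D_0$, and $D_0$ is empty or contractible by Lemma S2. So $D_1\cup D_2$ is a disjoint union or is homotopy equivalent to a wedge. A map on it is null-homotopic exactly when both restrictions are.

The law of $\varphi$ on $D_1\cup D_2$ is therefore uniform on a fiber product over its values on $D_0$. The CMI is zero. The finitely many small $r$ are absorbed into $\gamma$. ∎

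## S2. From a Crop-Markov Field to a Homotopy Type

Write $P_T^{(r)}$ for $P_T$ placed on the lattice $r\mathbb Z^d$.

**Proposition S4.** Let $P$ be crop-Markov. There are $C,c>0$ and a finite set of finite $(d-1)$-types such that, for each large power of two $r$, some type $T_r$ in this set satisfies the following. For every $n\ge2$ there is a bounded $\Omega\supseteq r[-n+1,n-1]^d$ with

$$
P_\Omega\rightleftharpoons_{Cr,\;Cn^Ce^{-cr}}\big(P^{(r)}_{T_r}\big)_{r[-n,n-1]^d}.
$$

The number of layers depends only on $d$.

In this section, $\eta$ denotes a bound $Ce^{-cr}$ independent of $n$. Its constants may change finitely many times. We may assume that $n^C\eta$ is small. For nonnegative random variables, $F\approx G$ means that, with probability at least $1-\eta$, both are positive and $|\ln(F/G)|\le\eta$.

### A. A supply of simplices

Let $N_0$ be the Freudenthal triangulation of $[-n,n]^d$, and let $N=\mathrm{sd}\,N_0$. For a vertex $v$ of $N$, let $k(v)$ be the dimension of the simplex whose barycenter it is.

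The barycenters in $\mathbb R^d$ form finitely many $\mathbb Z^d$-orbits. Displace each orbit slightly, so that $N$ remains geometric and covers $[-n+1,n-1]^d$. Add the orbits of further points

$$
x_{0,k},\ x_{1,k}\quad(0\le k\le d),\qquad y_k\quad(0\le k\le d+1)
$$

in the unit cube. Choose the coordinates of all orbit representatives to be algebraically independent.

Let $\mathfrak B$ be the abstract complex whose simplices are the sets of at most $d+2$ of these points that lie in distinct orbits and have diameter at most a large constant depending on $d$. Each such set is in general position. Put $\rho_0=\{y_0,\dots,y_{d+1}\}$.

Let $\mathcal F$ contain the simplices of $\mathfrak B$ of dimension at most $d$. We enlarge it in two ways, always including faces.

First, choose a $d$-simplex $\sigma_0\in\mathfrak B$ and add its dilate $2\sigma_0$.

Second, call two $k$-simplices *adjacent* if their intersection is a common facet. For each $1\le k\le d$, list the $k$-faces of $2\sigma_0$ and one $k$-simplex from each orbit in $\mathfrak B$. Add a generic distant $k$-simplex $\sigma_k^*$, and join each listed simplex to it by a chain of adjacent simplices. To build the chain, replace vertices one at a time. When $k=d$ and two consecutive simplices lie on the same side of their common facet, insert a simplex on the other side.

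Fix $t$ as in Lemma S3. Use the widths $2t^{k+1}$ on the faces of $2\sigma_0$, and $t^{k+1}$ on all other simplices.

### B. Factorization with bounded constants

Let $Z_\sigma=X_{rH(\sigma)}$. For geometric $K$, let $p_K$ be the law of $Z_K=(Z_\sigma)_{\sigma\in K}$. Define $\kappa_\sigma$ and $\psi_\sigma$ by

$$
\kappa_\sigma=p_{\bar\sigma}/p_{\partial\sigma},\qquad p_{\bar\sigma}=\prod_{\tau\subseteq\sigma}\psi_\tau .
$$

Then $v_\sigma=\psi_\sigma/\kappa_\sigma$ depends only on $Z_{\partial\sigma}$, and it equals $1$ for vertices. All these functions are evaluated at the random $Z$.

Consider an elementary expansion $K'=K\cup\{\tau,\sigma\}$ of geometric complexes, with horn $\Lambda$. Every simplex of $K\setminus\Lambda$ is incomparable with $\tau$ and $\sigma$. By Lemma S3 we can apply Eq. (2) with $B=U(\Lambda)$ and $B'=U(\bar\sigma)$. Stationarity makes the constants uniform, so

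$$
I(Z_\tau Z_\sigma:Z_K\,|\,Z_\Lambda)\le|K|\eta .
$$

The chain rule gives the same bound for $I(Z_\sigma:Z_K|Z_{\partial\sigma})$. For $K$ of bounded size, the inequalities of Pinsker and Markov then give

$$
p_{K'}\approx p_K\,p_{\bar\sigma}/p_\Lambda,\qquad p_{K'}\approx p_{K'\setminus\sigma}\,\kappa_\sigma.\tag{S2}
$$

A horn is collapsible and has lower dimension than its simplex. Induction on dimension yields

$$
p_{\bar\sigma}/p_\Lambda\approx\psi_\tau\psi_\sigma,\qquad p_K\approx\prod_{\sigma\in K}\psi_\sigma\quad(K\text{ collapsible}).\tag{S3}
$$

For $K=N$, the same statement holds with error $n^C\eta$.

**Lemma S5.** There are numbers $c_k(r)$ such that $v_\sigma\approx c_k(r)$ for every $k$-simplex of $\mathfrak B$ with $k\le d$. Along powers of two, they are bounded above and away from zero.

*Proof.* Take $c_0=1$. For $k\ge1$, let $\sigma,\sigma'$ be adjacent along $\tau$. Put $K=\bar\sigma\cup\bar\sigma'$ and $K^0=K\setminus\{\sigma,\sigma',\tau\}$. The simplex $\sigma$ has a facet contained in no other $k$-simplex of $K$, and $K\setminus\sigma$ is an elementary expansion of $K^0$. Equations (S2) and (S3) give

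$$
p_K\approx p_{K\setminus\sigma}\,\kappa_\sigma\approx p_{K^0}\,\psi_\tau\,\psi_{\sigma'}\,\kappa_\sigma .
$$

Exchanging $\sigma$ and $\sigma'$ shows that $v_\sigma\approx v_{\sigma'}$.

Following the chains, $v_\sigma\approx v_{\sigma_k^*}$ for every listed $\sigma$. By Eq. (2) with empty context, the joint law of these two variables is within $\eta$ of the product law. Fixing a typical value of one of them shows that both are approximately a constant $c_k(r)$. Stationarity extends this to all of $\mathfrak B$.

For a face $\tau$ of $\sigma_0$, the variable $v_{2\tau}$ at scale $r$ is exactly $v_\tau$ at scale $2r$. Hence $|\ln c_k(2r)-\ln c_k(r)|\le Ce^{-cr}$. This is summable along powers of two. ∎

### C. Weights that fill horns on average

For $\dim\sigma=k\le d$, call a value of $Z_{\bar\sigma}$ *good* if it has positive probability and

$$
c_{k-1}c_k\,\kappa_\tau\kappa_\sigma\le(1+\eta)\,p_{\bar\sigma}/p_\Lambda
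$$

for every facet $\tau$ with opposite horn $\Lambda$. For vertices the inequality is omitted. By Eq. (S3) and Lemma S5, the value is good with probability at least $1-\eta$.

Let $\kappa'_\sigma$ equal $\kappa_\sigma$ on good values and zero elsewhere. It is a subprobability kernel. Put $W_\sigma=c_k\kappa'_\sigma$. A $(d+1)$-simplex carries no variable and has the constant weight $c_{d+1}:=1/c_d$.

A *complex over $\mathfrak B$* is a finite complex with a simplicial map to $\mathfrak B$ that is injective on each simplex. Give each of its simplices its own variable, with the weight of its image. Define

$$
\mu_K=\prod_{\sigma\in K}W_\sigma,\qquad h(z_\Lambda)=\sum_{z_\tau,z_\sigma}W_\tau W_\sigma .
$$

**Lemma S6.** We have $\|\mu_N-p_N\|_1\le n^C\eta$, and every horn of $\mathfrak B$ satisfies

$$
\sum\mu_\Lambda\,|h-1|\le\eta.\tag{S4}
$$

*Proof.* By construction, $h\le1+\eta$ everywhere, including in dimension $d+1$. So $\mu_K$ has mass at most $(1+\eta)^{|K|}$ if $K$ is collapsible. If $K$ is also geometric, Eq. (S3) gives $\mu_K\approx p_K$. Together these facts prove the claim about $N$.

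To prove Eq. (S4), it now suffices to show that $\sum\mu_\Lambda h$, the mass of $\mu_{\bar\sigma}$, is at least $1-\eta$. We have just shown this for $\dim\sigma\le d$.

Let $\rho$ have $d+2$ vertices, with Radon partition $\rho=\nu^+\sqcup\nu^-$. Let $K^\pm$ consist of the subsets of $\rho$ that do not contain $\nu^\pm$. These are the two triangulations of the convex hull of $\rho$. They are cones, and their union is $\partial\rho$. Put $K^0=K^+\cap K^-$.

Choose $a\in\nu^+$ and let $\sigma=\rho\setminus\{a\}$. For $b\in\nu^-$, the facet $\sigma\setminus\{b\}$ lies in no other $d$-simplex of $K^+$. The other simplices of $K^+\setminus K^0$ form pairs

$$
\nu^-\cup\alpha,\quad\nu^-\cup\alpha\cup\{a\},\qquad\alpha\subsetneq\nu^+\setminus\{a\}.
$$

Adding these pairs in order of size shows that $K^0\nearrow K^+\setminus\sigma$. Hence

$$
\mu_{K^+}\approx p_{K^+}\approx p_{K^+\setminus\sigma}\,\kappa_\sigma\approx\frac{p_{K^0}\,\mu_{K^+}}{c_d\,\mu_{K^0}},
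$$

so $p_{K^0}\approx c_d\,\mu_{K^0}$.

Now consider the probability law $p_{K^+}p_{K^-}/p_{K^0}$, whose marginals on $K^\pm$ are the true ones. Under this law,

$$
\frac{p_{K^+}p_{K^-}}{p_{K^0}}\approx\frac{\mu_{K^+}\mu_{K^-}}{c_d\,\mu_{K^0}}=\mu_{\bar\rho}.
$$

Thus $\mu_{\bar\rho}$ has mass at least $1-\eta$. ∎

The endpoints $u,v$ of an edge $e$ are nearly independent by Eq. (2). Therefore also

$$
\sum p_up_v\Big(1-\sum_{z_e}\kappa'_e\Big)\le\eta.\tag{S5}
$$

### D. Removing exceptional horns by sampling

**Lemma S7.** One can change the variables on the faces of $\rho_0$, and the weights of the simplices that meet $\rho_0$, so that:

(a) Eq. (S4) still holds, vertex weights sum to one, and $\sum_{z_\sigma}W_\sigma\le c_{\dim\sigma}$.

(b) For horns inside $\bar\rho_0$, $|h-1|\le\eta$ for *every* value of positive weight.

(c) Any two values at distinct vertices of $\rho_0$ are joined by an edge of positive weight.

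*Proof.* Let $\eta_0=Ce^{-cr}$ bound Eqs. (S4) and (S5). Put $J=2^{d+2}$ and $M=\lceil\eta_0^{-1/(2J)}\rceil$. The new variable on each proper face $\sigma$ of $\rho_0$ is an index $i_\sigma\in\{1,\dots,M\}$.

By induction on dimension, assign to each tuple $(i_\tau)_{\tau\subseteq\sigma}$ either an old value $z_\sigma$ or the symbol *void*. It is void if the tuple of a proper face is void. Otherwise, draw $z_\sigma$ independently from $\kappa'_\sigma$, given the values assigned on $\partial\sigma$, and declare the tuple void with the missing probability.

The new weight $\widehat W_\sigma$ is $c_{\dim\sigma}/M$ for a nonvoid tuple and zero otherwise. All other simplices use their old weights, evaluated at the assigned values, or zero if a face is void. The last two claims in (a) are immediate.

The construction is unbiased. For a finite subcomplex $K\subset\mathfrak B$ and a function $F$ of the old values,

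$$
\mathbb E\sum\widehat\mu_KF=\sum\mu_KF.\tag{S6}
$$

If the missing face of a horn is not in $\bar\rho_0$, then $\widehat h=h$. Otherwise, conditionally on the draws belonging to the horn, $\widehat h$ is an average of $M$ independent bounded variables with mean $h$. Thus

$$
\mathbb E\sum\widehat\mu_\Lambda|\widehat h-1|\le\eta_0+CM^{-1/2}.
$$

Only boundedly many simplices meet $\rho_0$. Markov's inequality gives (a) with probability at least $0.9$.

For a horn inside $\bar\rho_0$, each value of positive weight has $\widehat\mu_\Lambda\ge cM^{-J}$. Apply Eq. (S6) to $F=|h-1|$. With probability at least $0.9$, all such values satisfy $|h-1|\le CM^J\eta_0\le C\eta_0^{1/2}$. Hoeffding's inequality and a union bound over $O(M^J)$ values give $|\widehat h-h|\le M^{-1/3}$, with probability tending to one. This proves (b).

The same argument applied to Eq. (S5) shows, with probability at least $0.9$, that each edge draw succeeds with probability at least $1/2$ for every pair of vertex indices. A union bound gives (c). Fix an outcome for which all these events occur. ∎

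From now on we use these weights. They leave $\mu_N$ unchanged.

Let $K\nearrow K'$ be complexes over $\mathfrak B$ of bounded size. Then

$$
\sum\mu_K\,\Big|\sum_{z_{K'\setminus K}}\ \prod_{\sigma\in K'\setminus K}W_\sigma-1\Big|\le\eta.\tag{S7}
$$

For one elementary expansion, sum out $K\setminus\Lambda$ in decreasing dimension. Each simplex costs a bounded factor by Lemmas S5 and S7(a), and Eq. (S4) applies. The general case follows by telescoping.

### E. Moving the field into one simplex

Let $f_0:N\to\mathfrak B$ be the inclusion. Define

$$
f_j(v)=\lfloor(1-j/n)v\rfloor+x_{j\bmod2,\,k(v)}\quad(1\le j\le n),\qquad f_{n+1}(v)=y_{k(v)}.
$$

For $\sigma\in N$, the points of $f_j(\sigma)\cup f_{j+1}(\sigma)$ lie in distinct orbits and have bounded diameter. So the staircase triangulation of $N\times[0,n+1]$ is a complex over $\mathfrak B$.

Let $\mu_{\rm top}$ be the weight on $N\times\{n+1\}$. By Lemma S7(b) and the collapsibility of $N$, its mass is $1\pm n^C\eta$. Let $p_{\rm top}$ be its normalization.

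Let $F_{\sigma,j}$ be the product of the weights added when the prism $\bar\sigma\times[j,j+1]$ expands from its sides and bottom. Let $|F_{\sigma,j}|$ be its sum over the added variables. Define $G_{\sigma,j}$ and $|G_{\sigma,j}|$ in the same way, starting from the sides and top. Multiplying all weights in two orders gives

$$
\mu_N\prod F_{\sigma,j}=\mu_{\rm top}\prod G_{\sigma,j}.\tag{S8}
$$

Consider the probability laws

$$
\Pi_\uparrow=p_N\prod\frac{F_{\sigma,j}}{|F_{\sigma,j}|},\qquad\Pi_\downarrow=p_{\rm top}\prod\frac{G_{\sigma,j}}{|G_{\sigma,j}|},
$$

using default values when a denominator vanishes.

We claim that the marginal of $\Pi_\uparrow$ on $\bar\sigma\times[j,j+1]$ is within $(j+1)\eta$, in $\ell^1$, of the weight $\mu$ of that prism. The variables on the prism are generated from those on its bottom alone, by a stochastic kernel, which does not increase $\ell^1$ errors. By Eq. (S7), this kernel takes the weight of the bottom to within $\eta$ of the weight of the prism. The top marginal of the latter is within $\eta$ of the weight of the top, again by Eq. (S7). The claim follows by induction on $j$.

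Equation (S7), Markov's inequality and a union bound now show that all denominators equal $1\pm\eta$, outside an event of $\Pi_\uparrow$-probability $n^C\eta$. With Eq. (S8) and Lemma S6, this gives

$$
\mathrm{TV}(\Pi_\uparrow,\Pi_\downarrow)\le n^C\eta.\tag{S9}
$$

Store the entire column of variables above $\sigma\in N$ at a site near $r\sigma$. Starting from $p_N$, create the columns in increasing order of $\dim\sigma$, using one gate for each column. That gate reads only the data on $\bar\sigma$ and the columns above its faces. Its diameter is therefore $O(r)$, however tall the column is. Then delete everything except the top variables, in decreasing order of dimension.

The backward gates recreate the deleted variables according to $\Pi_\downarrow$, and then delete the created ones. Both trajectories are the same function of the full configuration. The gates can be arranged in a number of layers depending only on $d$. Hence

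$$
p_N\rightleftharpoons_{Cr,\;n^C\eta}p_{\rm top}.\tag{S10}
$$

### F. The minimal model

For $k\le d+1$, map $\mathrm{sd}\,\Delta^k$ to $\bar\rho_0$ by sending the barycenter of each $j$-face to $y_j$. Let $S_k$ be the finite set of configurations of positive weight on this complex. Restriction defines face maps. For $s\in S_k$, let $\omega(s)$ be the product of the weights of the interior simplices.

A configuration of positive weight on the top copy of $N$ is precisely a map $x:N_0\to S$ that respects faces, and

$$
\mu_{\rm top}(x)=\prod_{\sigma\in N_0}\omega(x_\sigma).
$$

Subdivision preserves expansions. By Lemma S7(b), every horn in $S$ of a simplex of dimension at most $d+1$ therefore satisfies

$$
\sum_{\text{fillers }s}\omega(s)\,\omega(\text{missing face of }s)=1\pm\eta.\tag{S11}
$$

In particular, every such horn has a filler.

Define $S^*_k=S_k$ for $k\le d$. For $k>d$, let $S^*_k$ be the set of compatible assignments on the $d$-skeleton of $\Delta^k$. Horns of simplices of dimension at most $d+1$ can be filled by Eq. (S11). Higher horns already contain the whole $d$-skeleton. By (T3), $S^*$ is a Kan complex.

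It is connected by Lemma S7(c). Its homotopy groups vanish in degrees at least $d$, since the boundary of every simplex of dimension greater than $d$ can be filled. Take $q:S^*\to T$ from (T2). Then $T$ is a finite $(d-1)$-type, and we set $T_r=T$.

For $s\in S_k$ with $k\le d$, define

$$
m(s)=\sum_{s':\ \partial s'=\partial s,\ q(s')=q(s)}\omega(s').
$$

**Lemma S8.** There are numbers $m_k$ with $m(s)=(1\pm\eta)m_k$ for all $s\in S_k$. The orders $o_k=|\pi_k(T)|$ are bounded independently of $r$.

*Proof.* Start with $k=d$. Since $o_d=1$, the quantity $m(s)$ is the total weight of the fillers of $\partial s$. Let $s_0,\dots,s_{d+1}$ be the facets of an element of $S^*_{d+1}$. Sum, over all elements of $S_{d+1}$ with the same $(d-1)$-skeleton, the product of the interior weight and the facet weights. By Eq. (S11), this sum equals

$$
(1\pm\eta)\prod_{j\ne i}m(s_j)
$$

for every $i$. So the $m(s_j)$ agree up to a factor $1\pm\eta$.

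Any two $d$-simplices of a connected Kan complex are the ends of a prism, which is a chain of $d+1$ simplices of dimension $d+1$. This proves the claim for $k=d$.

Now let $k<d$ and argue downward. Choose a $(k+1)$-simplex with facet $s$, and consider the opposite horn. By (T1) and (T2), its possible missing faces are exactly the $s'$ counted in $m(s)$. For each $s'$, the fillers split into $o_{k+1}$ nonempty classes according to their images in $T$. Equation (S11) gives

$$
m(s)\,o_{k+1}\,m_{k+1}=1\pm\eta .
$$

Thus we may take $m_k=1/(o_{k+1}m_{k+1})$.

Finally, $o_km_k$ is approximately the total weight of the fillers of a boundary. This is at most $C$ by Lemmas S5 and S7(a). Hence $o_k=(o_km_k)(o_{k+1}m_{k+1})\le C^2$ for $k<d$. ∎

There are finitely many Postnikov towers with these bounds, so $T_r$ ranges over a finite set.

Choose $\varphi:N_0\to T$ uniformly. Lift it to $x:N_0\to S$ in increasing dimension, choosing each lift with probability proportional to $\omega$. The probability of obtaining $x$ is proportional to $\prod_\sigma\omega(x_\sigma)/m(x_\sigma)$. By Lemma S8, this law is within $n^C\eta$ of $p_{\rm top}$.

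We can therefore compute $\varphi=q\circ x$ and then delete $x$, with the random lifts as denoisers. Concatenating this circuit with Eq. (S10) proves Proposition S4, with $\Omega=rU(N)$. ∎

## S3. Rigidity of the Homotopy Type

### A. Encodings

An *$(R,\varepsilon)$-encoding* of $X$ in $Y$ on $[-L,L]^d$ consists of two maps. The encoder $\Phi$ computes a pair $(Y',V')$ on the window from $X$ and independent noise at the sites. The decoder $\Psi$ is deterministic. Each output of either map depends only on inputs within distance $R$. We require:

1. The law of $(Y',V')$ is within $\varepsilon$ of that of $(Y,V)$, where the $V_z$ are independent uniform variables, independent of $Y$.
2. With probability at least $1-\varepsilon$, we have $\Psi(Y',V')=X$ on $[-L+R,L-R]^d$.

Encodings compose by keeping both families of auxiliary variables. Several independent uniform variables at one site can be merged into one. Under a bounded number of compositions, the ranges and errors grow by bounded factors, and the window shrinks by $O(R)$.

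**Lemma S9.** If $P_\Omega\rightleftharpoons_{R,\varepsilon}Q_{\Omega'}$ and $\Omega,\Omega'\supseteq[-L,L]^d$, there are $(2R,\varepsilon)$-encodings in both directions.

*Proof.* Write each denoiser as a function of its input and a uniform variable $V_i$, stored in its support. The backward circuit is then a local map $X=\Psi(Y,V)$.

Given the backward trajectory, the $V_i$ are independent, and the law of $V_i$ depends only on the input and output of gate $i$. Let $\Phi$ run the forward circuit and draw $V_i'$ from these same conditional laws. The two joint laws of trajectory and auxiliary variables are within $\varepsilon$. This gives both requirements. The other direction is symmetric. ∎

### B. Extracting a map of spaces

**Proposition S10.** For finite $(d-1)$-types $T,T'$, there are $\varepsilon_0,\ell>0$ with the following property. Suppose that $1\le s,s'\le R$ and that $P_T^{(s)}$ has an $(R,\varepsilon_0)$-encoding in $P_{T'}^{(s')}$ on $[-\ell R,\ell R]^d$. Then some map $T\to T'$ is injective on all homotopy groups. If there are such encodings in both directions, then $T\simeq T'$.

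*Proof.* The encoding is reliable only on typical inputs. We use random homotopies to make a topologically nontrivial configuration typical on each individual simplex.

*Test complexes.* Choose finite simplicial complexes $K,K'$ of dimension at most $d$ that are homotopy equivalent to the $d$-skeleta of $T,T'$. The map $g:K\to T$ is an isomorphism on $\pi_k$ for $k<d$.

There are finitely many homotopy classes $\alpha$ of maps $K\to T'$. After subdividing $K$, each is represented by a simplicial map to $K'$. Let $K_\alpha$ be the $d$-skeleton of its simplicial mapping cylinder. It contains $K$ as a full subcomplex, so each simplex of $K_\alpha$ meets $K$ in one face or not at all. There is a map $g_\alpha:K_\alpha\to T'$ that restricts to the class $\alpha$ and is an isomorphism on $\pi_k$ for $k<d$.

*Thickening.* Place all vertices in general position in $[-1,1]^d$. Apply Lemma S3 with widths $4t^{k+1}$ and $t^{k+1}$, obtaining $U$ and $U'$ respectively. Each inclusion $\sigma\subset U'(\bar\sigma)\subset U(\bar\sigma)$ has a margin of at least $t^{d+1}$. Scale by $\lambda=\ell R/3$. For large $\ell$, the scaled margins exceed any fixed multiple of $R$.

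Let $D(\sigma)$ be the union of the cubes of side $s$ belonging to the pixels in $\lambda U(\bar\sigma)$. Define $D'(\sigma)$ using $s'$ and $U'$. For large $\ell$ these sets are contractible, by Lemma S2. By Lemma S3(b), $D(\tau)\cap D(\tau')=D(\tau\cap\tau')$ for faces of a common simplex, and likewise for $D'$.

Glue the $D(\sigma)$ along their common faces only, ignoring accidental overlaps in $\mathbb R^d$. This gives a finite simplicial set $D(K)$. The inclusion of the core $K$ is a homotopy equivalence, by induction on simplices. Define $D'(K)\subset D'(K_\alpha)$ in the same way.

*Encoding.* By Lemma S1(c), there is a random map $\varphi:D(K)\to T$ in the class of $g$ that is uniform on every $D(\sigma)$. Attach independent noise to the sites of each handle. On each $\lambda U(\bar\sigma)$, these data have exactly the law of the input of $\Phi$.

Apply $\Phi$ on each simplex. It produces data on $\lambda U'(\bar\sigma)$ whose law is within $\varepsilon_0$ of that of $(Y,V)$. The margins ensure that the outputs agree on common faces. Except with probability $|K|\varepsilon_0$, all output patterns are valid, and they define a map $\varphi':D'(K)\to T'$. Let $\alpha$ be its homotopy class.

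*Decoding.* Extend $\varphi'$ to $D'(K_\alpha)$ in the class of $g_\alpha$. Randomize the extension relative to $D'(K)$ using Lemma S1(c), and put fresh uniform variables on the new handles.

Fix $\alpha$ and $\sigma\in K_\alpha$. Since $K$ is full, Lemma S1(c) applies to $D'(\sigma)$. Conditionally on any outcome of the encoding step with class $\alpha$, the data on the thickened $\sigma$ are thus drawn from the true conditional law of $(Y,V)$, given the data on the thickened face $\sigma\cap K$. For any event $E$ concerning these data, it follows that

$$
\Pr(\varphi'\text{ exists, has class }\alpha,\text{ and }E\text{ occurs})\le\Pr\nolimits_{(Y,V)}(E)+\varepsilon_0 .
$$

Under the true law, $\Psi(Y,V)$ is a valid $T$-pattern except with probability $2\varepsilon_0$. Apply $\Psi$ to obtain a pattern on the cubes of side $s$ that meet $\lambda\sigma$, for each $\sigma\in K_\alpha$. Except with probability $3\varepsilon_0\sum_\alpha|K_\alpha|$, all these patterns are valid. They agree on common faces, so they define a continuous map $g':K_\alpha\to T$.

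Except with a further probability $|K|\varepsilon_0$, decoding recovers $\varphi$ on every simplex of $K$. For small $\varepsilon_0$, some outcome avoids all the failures. For that outcome $g'|_K\simeq g$.

Therefore $K\subset K_\alpha$ is injective on $\pi_k$ for $k<d$, and so is $\alpha$. The map $\alpha$ extends from the $d$-skeleton to all of $T$, because $\pi_k(T')=0$ for $k\ge d$. This proves the first claim.

If encodings exist in both directions, the finite groups $\pi_k(T)$ and $\pi_k(T')$ have equal orders. The injections are then isomorphisms, and Whitehead's theorem applies. ∎

## S4. Proofs of the Main Statements

### A. Theorem 1(b)–(d)

Apply Proposition S4 at scales $r$ and $2r$, with a fixed large $n$. By Lemma S9 and composition, $P_{T_r}^{(r)}$ and $P_{T_{2r}}^{(2r)}$ encode each other with range $O(r)$ and error tending to zero. Only finitely many types occur, so the constants of Proposition S10 are uniform. Hence $T_r\simeq T_{2r}$ for all large $r$. Define $T(P)$ to be this eventual type. Applying both propositions to $P_T$ shows that $T(P_T)=T$.

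Suppose that $T(P)=T(Q)$. Choose a power of two $r$ comparable to a sufficiently large multiple of $\ln(L/\varepsilon)$, and put $n=\lceil L/r\rceil+1$. By (T1), Proposition S4 connects $P$ and $Q$ to the same law. Concatenate the first circuit with the reverse of the second. This proves (c).

Now suppose that $P_\Omega\rightleftharpoons_{R,\varepsilon_0}Q_{\Omega'}$ with $1\le R\le L/\ell$. Fix a large $n$, then a large $r_0$, and choose a power of two $r\in[r_0R,2r_0R]$. Compose the encodings given by this circuit with those from Proposition S4. For small $\varepsilon_0$ and large $\ell$, the resulting encodings between $P^{(r)}_{T(P)}$ and $P^{(r)}_{T(Q)}$ satisfy Proposition S10. So $T(P)=T(Q)$, which proves (d).

Part (b) follows from (a), (c) and (d). ∎

### B. Corollary 2

Fix $n$. Let $\sigma\in N_0$ be a $(k+1)$-simplex, with facet $\tau$ and opposite horn $\Lambda$. The regions in Eq. (3) are

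$$
E^+=U(\mathrm{sd}\,\bar\tau),\qquad E^-=U(\mathrm{sd}\,\Lambda),\qquad E^0=U(\mathrm{sd}\,\partial\tau),
$$

with the displaced vertices and widths of SM S2 A.

Suppose that we append a variable to each simplex, generated from the old variables on the closed simplex and the new variables on its boundary. The entropy of a subcomplex then increases by a sum of terms, one for each of its simplices, that do not depend on the subcomplex. These terms cancel in the CMI.

Both $\Pi_\uparrow$ and $\Pi_\downarrow$ are extensions of this form. So are the computation of $q\circ x$ and the random lifting of $\varphi$. The laws that we compared differ by at most $\eta$, and their alphabets have logarithmic size $O(r^d)$. By continuity of entropy,

$$
\gamma_k(r)=I(\varphi_{\bar\tau}:\varphi_\Lambda\,|\,\varphi_{\partial\tau})\pm\eta .
$$

By (T1) and Lemma S1, $\varphi_\tau$ is determined by $\varphi_\Lambda$, and it has $o_k$ equally likely values given $\varphi_{\partial\tau}$. The CMI on the right is therefore $\ln o_k$.

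All these limits vanish exactly when $T(P)$ is contractible. This is the type of a product field, since deleting independent pixels is reversible. ∎

### C. Corollaries 3 and 4

For Corollary 3, take $\varepsilon_0,\ell$ from Theorem 1(d) for $P$ and the constant field. If $\sum_iI_i<\varepsilon_0^2/2$, then Eq. (1) and Pinsker's inequality connect $P_\Omega$ reversibly to the product law, with error at most $\varepsilon_0$. A final layer of single-site gates connects that law exactly to the constant field. This contradicts Theorem 1(d). ∎

For Corollary 4, start from the constant map $N_0\to T(P)$. Build a homotopy by filling the prism above each simplex uniformly, in increasing dimension. By Lemma S1(b), the number of choices at each step is constant, so the homotopy is uniform. Its end is a uniform map, by the proof of Lemma S1(c). This procedure has boundedly many layers and range $O(r)$. Now run the denoisers of Proposition S4, with $r$ and $n$ chosen as in the proof of Theorem 1(c). ∎
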